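# Publishing the Noisy Values in the Sparse Vector Technique: Tight Bounds for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) screens $k$ queries for $c$ positives, and its privacy proofs depend on withholding the noisy values that it compares. We determine the cost of publishing them when the noise is Gaussian. We study mechanisms that read the data only through query values, release arbitrary functions of these values plus Gaussian noise, and publish all other randomness. No sensitivity bound on these functions and no accounting method is assumed.

Take one release per query, constant failure probability, $c\le k^{0.99}$, and the Rényi privacy curve $\alpha\mu^2/2$ with $\mu\le1$. The optimal error for sensitivity-one queries is then $\Theta(\sqrt c\,\log^{3/2}k/\mu)$, a factor $\sqrt{\log k}$ above standard SVT. With $r$ releases per query, and all parameters except $k$ fixed, this factor depends on the privacy notion. It is $(\log k)^{1/(2^{r+1}-2)}$ under concentrated privacy, $(\log k)^{1/(3^r-1)}$ at a single Rényi order, and the square root of the $r$-times iterated logarithm under KL privacy. All three rates are tight.

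## 1 Introduction

SVT [Dwork et al., 2009] compares a stream of noisy query answers with a noisy threshold and reports only the outcomes. Its error grows logarithmically in the length $k$ of the stream. Publishing the noisy answers would turn it into $k$ runs of a noise-adding mechanism, with error polynomial in $k$. Even publishing those above the threshold breaks the standard proof [Lyu et al., 2017].

Zhu and Wang [2020] asked whether Gaussian noise can replace Laplace noise in SVT, and whether SVT inherits the Rényi differential privacy (RDP) of its subroutines. Their bound for $c$ positives is a Gaussian RDP curve plus a term of order $c\log k/(\alpha-1)$. They considered the Gaussian curve alone unlikely to be achievable for their algorithm.

The most direct way to obtain that curve would be an SVT that *is* an adaptive Gaussian mechanism, with every noisy value public. This suggests three questions.

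1. Can such a mechanism have error polylogarithmic in $k$?
2. Can it match standard SVT, if we allow the sharpest possible privacy analysis?
3. Does it help to measure each query several times, and does the answer depend on the Rényi order?

The first answer is yes (Theorem 5). With one measurement per query the second answer is no, and for $c\le k^{0.99}$ the loss is a factor of order $\sqrt{\log k}$ (Theorem 4). The third question separates three privacy notions under which standard SVT has the same dependence on $k$ (Theorem 6). The lower bounds are for mechanisms that, like SVT, see the data only through the queries asked so far.

**A remark on novelty.** The closest work concerns offline selection. Steinke [2025] asked whether selection can be solved by composing Gaussian mechanisms on low-sensitivity queries, and obtained error $O(\log^{3/2}k)$. Leeman and Manurangsi [2026] improved this to $\log k\cdot(\log\log k)^{O(1)}$. Both algorithms need all candidates in advance. Asi et al. [2026] prove lower bounds for selection through federated interfaces, and Harrison and Manurangsi [2026] study the restriction to additive noise in partition selection. For SVT, Ding et al. [2019] release the gaps of positive answers, and Lebensold et al. [2024] refine the Gaussian analysis. Both withhold the noisy values behind negative answers.

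The strongest earlier lower bound we know for our problem is the general one for top-$c$ selection, of order $\sqrt c\log(k/c)$ [Steinke and Ullman, 2017]. Theorem 4 exceeds it by $\sqrt{\log(k/c)}$, assuming only that the published transcript is private.

Several ingredients are borrowed. Product priors appear in Steinke and Ullman's proof. Our cascade of tests resembles the recursion of Leeman and Manurangsi. Lemma 13 is a form of target charging [Cohen and Lyu, 2023]. Lemma 12 is inspired by gap-based selection [Bun et al., 2018] and time-aware projections [Jain et al., 2024]. Lemma 8(a) is known [Feldman and Zrnic, 2021; Smith and Thakurta, 2022].

**Symbols and notations.** Logarithms are natural, $\log^{(r)}$ is the $r$-fold logarithm, and $\log^*k$ is the number of logarithms needed to bring $k$ to at most $1$. We write $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminary

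### 2.1 Differential privacy: approximate, Rényi and concentrated

**Definition 1.** Let $P,Q$ be the laws of a mechanism's transcript on two neighboring datasets, against the same adaptive analyst. Let $\mathbb D_\alpha$ denote Rényi divergence. The mechanism has one of the following properties if the stated condition holds for all such $P,Q$.

- *$(\epsilon,\delta)$-DP:* $P(S)\le e^\epsilon Q(S)+\delta$ for every event $S$.
- *$(\alpha,\epsilon)$-RDP* [Mironov, 2017]: $\mathbb D_\alpha(P\|Q)\le\epsilon$.
- *$\mu^2/2$-zCDP* [Bun and Steinke, 2016]: $\mathbb D_\alpha(P\|Q)\le\alpha\mu^2/2$ for every $\alpha>1$.
- *$\mu^2/2$-KL privacy:* $\mathrm{KL}(P\|Q)\le\mu^2/2$.

Both $\mu^2/2$-zCDP and $(\alpha,\mu^2/2)$-RDP imply $\mu^2/2$-KL privacy.

### 2.2 Transparent sparse vector techniques

An analyst submits up to $k$ adaptive queries $q_t$. After shifting and scaling, the threshold is $0$ and each query has sensitivity $1$. The mechanism answers each query with $\top$ or $\bot$ before seeing the next. It halts at the $c$-th $\top$, where $c\le k$.

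**Definition 2.** A mechanism has *margin $m$ with failure probability $\beta$* if the following holds for every dataset $D$ and every analyst. With probability at least $1-\beta$, every $\top$ has $q_t(D)\ge-m$ and every $\bot$ has $q_t(D)\le m$.

Running Laplace AboveThreshold $c$ times, each with pure privacy $\mu/\sqrt c$, gives $\mu^2/2$-zCDP and margin $O(\sqrt c\log(k/\beta)/\mu)$ [Dwork and Roth, 2014; Bun and Steinke, 2016]. We call this *standard SVT*.

**Definition 3** (Transparent mechanism). A *transparent mechanism with $r$ measurements* handles $q_t$ as follows.

1. It draws a fresh data-independent coin $U_t$ and publishes it.
2. For $i=1,\dots,r$, it publishes $Y_{t,i}=F_{t,i}+Z_{t,i}$, with fresh $Z_{t,i}\sim\mathcal N(0,I_d)$. Here $F_{t,i}\in\mathbb R^d$ is any measurable function of $q_1(D),\dots,q_t(D)$ and the transcript so far.
3. It answers $\top$ or $\bot$ as a function of the transcript.

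The transcript consists of all queries, coins, measurements and answers. Privacy refers to the whole transcript.

The finite dimension $d$ is arbitrary. A measurement can be skipped by setting $F_{t,i}=0$, and its noise level changed by rescaling $F_{t,i}$. Zhu and Wang's Gaussian SVT, with its noisy threshold and noisy answers published, is an example with $r=1$.

## 3 Main results

### 3.1 Lower bound with $r=1$

**Theorem 4.** There are absolute constants $C,K_0$ with the following property. Suppose $K:=\log(k/c)\ge K_0$, and a transparent mechanism with one measurement has margin $m$ with failure probability $1/4$.

(a) If it is $\mu^2/2$-KL private with $\mu\le1$, then $m\ge\sqrt c\,K^{3/2}/(C\mu)$.

(b) If it is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^2/\sqrt K$, then $m\ge\sqrt c\,K^{3/2}/(C\epsilon)$.

Both bounds hold already for non-adaptive counting queries with a common threshold.

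The proof, in Appendix B, draws query values from a geometric law of scale $b\asymp m/K$. A typical positive answer needs a log-likelihood ratio of order $K$. To produce it, the mean of a Gaussian measurement must move by order $\sqrt K$. Privacy and a Hardy-type inequality bound the total squared movement by $O(\mu^2b^2)$. Hence $\mu^2b^2\gtrsim cK$.

### 3.2 A matching algorithm

Algorithm 1 adds a *public* exponential offset to each query and measures a clipped version of the result. In a typical run with $r=1$, only $O(c)$ clipped values are nonzero. Subtracting a running order statistic turns this into a sensitivity bound that holds in every run.

---

**Algorithm 1** Transparent SVT

**Parameters:** scale $b$, rank $s\in\mathbb N\cup\{\infty\}$, widths $g_1,\dots,g_r$, heights $A_1,\dots,A_r$. Put $\theta_1=-g_1$ and $\theta_i=\theta_{i-1}-1-g_i$.

For $t=1,\dots,k$:

1. Receive $q_t$. Draw and publish an exponential variable $\nu_t$ of mean $b$. Let $x_t=q_t(D)+\nu_t$.
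2. For levels $i=1,\dots,r$:
   - Let $u_{t,i}=\min\{1,(x_t-\theta_i)_+/g_i\}$.
   - Let $w_{t,i}$ be the $s$-th largest $u_{t',i}$ among earlier queries that reached level $i$, or $0$ if there are fewer than $s$.
   - Publish $Y_{t,i}=A_i(u_{t,i}-2w_{t,i})_+^2+\mathcal N(0,1)$.
   - If $Y_{t,i}<A_i/2$, answer $\bot$ and move to the next query.
3. Answer $\top$. Halt if this is the $c$-th $\top$.

---

**Theorem 5.** For all $c\le k$, $\mu>0$ and $\beta\in(0,1)$, Algorithm 1 with $r=1$ can be tuned to satisfy $\mu^2/2$-zCDP and to have, with failure probability $\beta$, margin
$$m\le\frac{240}{\mu}\sqrt{c+\log(4/\beta)}\;\log^{3/2}(8k/\beta).$$

For constant $\beta\le1/4$, $\mu\le1$, $c\le k^{0.99}$ and large $k$, Theorems 4 and 5 show that the optimal margin is $\Theta(\sqrt c\log^{3/2}k/\mu)$.

**Remark** (The Gaussian curve). For threshold noise $\sigma_1$ and query noise $\sigma_2$, the curve $\epsilon_\rho(\alpha)+c\epsilon_\nu(\alpha)$ that Zhu and Wang discuss equals $\alpha\mu^2/2$ with $\mu^2=\sigma_1^{-2}+4c\sigma_2^{-2}$. Theorem 5 satisfies this bound at every order, with no term in $k$. It does so with a different algorithm, so it makes no claim about the RDP of theirs.

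### 3.3 Transparent SVT with $r>1$

**Theorem 6.** Fix $c,r\ge1$, $\beta\in(0,1/4]$ and positive privacy parameters. As $k\to\infty$, the optimal margin of a transparent mechanism with $r$ measurements is as follows. The implicit constants depend on the fixed parameters.

| Privacy of the transcript | Optimal margin |
|---|---|
| zCDP | $\Theta\big((\log k)^{1+1/(2^{r+1}-2)}\big)$ |
| RDP at one order $\alpha\in(1,\infty)$ | $\Theta\big((\log k)^{1+1/(3^r-1)}\big)$ |
| KL privacy | $\Theta\big(\log k\cdot\sqrt{\log^{(r)}k}\big)$ |

**Corollary 7.** Fix $c$, $\beta\in(0,1/4]$ and positive privacy parameters. To reach margin $O(\log k)$, the necessary and sufficient number of measurements per query is $\Theta(\log\log\log k)$ under zCDP or RDP, and $\Theta(\log^*k)$ under KL privacy.

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Remark** (Why three rates appear). Suppose the measurements so far give a log-likelihood ratio of about $B$. A low query survives them with probability about $e^{-B}$. The next measurement can then vary over a range of width about $bB$, and queries in that range will rarely reach it.

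On such a rare event, zCDP allows a slope of order $1$, RDP a slope of order $\sqrt B$, and KL privacy a slope of $e^{\Theta(B)}$. The next log-likelihood ratio is the square of width times slope. This gives the recursions $B\mapsto b^2B^2$, $B\mapsto b^2B^3$ and $B\mapsto b^2e^{\Theta(B)}$.

## 4 Discussion

**The assumptions.** The coins must be public for the lower bounds to hold. Otherwise a mechanism could run standard SVT internally and measure a large multiple of its answer. Some restriction on $\delta$ is also needed. Appendix C.4 gives margin $O(c\log(k/\beta)/\delta)$ under $(0,\delta)$-DP. So for constant $c$ and $\epsilon$, the threshold $\delta\asymp1/\sqrt{\log k}$ in Theorem 4(b) has the right order.

**What is not settled.** The lower bounds do not cover measurements that inspect the dataset beyond the query values. We have not determined the optimal dependence on $\beta$ or $\delta$, or on $c$ when $r>1$. The constants are not optimized, and we make no empirical claims.

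## 5 Conclusion

SVT can publish every noisy value and keep polylogarithmic error, with the RDP bound of a single Gaussian mechanism. In the model of Definition 3 with one measurement per query, this costs a factor of order $\sqrt{\log k}$ when $c\le k^{0.99}$, and no sharper privacy analysis can remove it. Further measurements reduce the cost at a rate set by which Rényi orders are controlled.

## Broader impacts

A system whose noisy values are all safe to disclose has fewer secrets to protect. Our bounds quantify the accuracy given up for that simplicity. The exact query values and the raw Gaussian draws must still be kept confidential.

# A The privacy loss of a transparent mechanism

Fix an analyst and neighbors $D,D'$, with transcript laws $P,Q$. Run the mechanism on $D$. Let $v_{t,i}$ be $F_{t,i}$ evaluated on $D$ minus $F_{t,i}$ evaluated on $D'$, *at the same transcript*. Put
$$V=\sum_{t,i}\|v_{t,i}\|^2,\qquad M=\sum_{t,i}\langle v_{t,i},Z_{t,i}\rangle.$$
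Sums over $t$ always range over the steps that occur.

Multiplying Gaussian densities gives the first identity below. Conditioning on one measurement at a time gives the other two, for every real $\lambda$:
$$\mathcal L:=\log\frac{dP}{dQ}=M+\frac V2,\qquad \mathbb E e^{\lambda M-\lambda^2V/2}=1,\qquad \mathrm{KL}(P\|Q)=\frac{\mathbb EV}2.\tag{1}$$
For $\lambda>0$ we also have $\mathbb Ee^{\lambda\mathcal L}=e^{\lambda\mathbb D_{1+\lambda}(P\|Q)}$.

**Lemma 8.**

(a) If $V\le\mu^2$ always, then $\mathbb D_\alpha(P\|Q)\le\alpha\mu^2/2$ for all $\alpha>1$.

(b) For $\lambda>0$, $\mathbb D_{1+\lambda}(P\|Q)\le\frac1{2\lambda}\log\mathbb Ee^{(2\lambda^2+\lambda)V}$.

(c) If $\mathbb D_\alpha(P\|Q)\le\epsilon$, then $\mathbb Ee^{\kappa V}\le e^\epsilon$ for some $\kappa>0$ depending only on $\alpha>1$.

(d) Under $\mu^2/2$-zCDP, every $\|v_{t,i}\|\le\mu$ almost surely.

*Proof.* For (a), write $e^{\lambda\mathcal L}=e^{\lambda M-\lambda^2V/2}e^{\lambda(\lambda+1)V/2}$ and use (1).

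For (b), apply Cauchy–Schwarz to
$$e^{\lambda\mathcal L}=(e^{2\lambda M-2\lambda^2V})^{1/2}(e^{(2\lambda^2+\lambda)V})^{1/2}.$$

For (c), take $\lambda=\min\{\alpha-1,1/2\}$ and $\kappa=\lambda(1-\lambda)/4$. Apply Cauchy–Schwarz to
$$e^{\kappa V}=(e^{\lambda\mathcal L})^{1/2}(e^{-\lambda M-\lambda^2V/2})^{1/2},$$
and use $\mathbb D_{1+\lambda}\le\mathbb D_\alpha$.

For (d), let $\mathcal L^-$ be the privacy loss before measurement $(t,i)$. Privacy of the transcript up to and including that measurement gives
$$\mathbb E\exp\big(\lambda\mathcal L^-+\tfrac12\lambda(\lambda+1)(\|v_{t,i}\|^2-\mu^2)\big)\le1.$$
As $\lambda\to\infty$, the integrand tends to infinity wherever $\|v_{t,i}\|>\mu$. By Fatou's lemma this event has probability zero. ∎

# B Proofs of the lower bounds

## B.1 The hard stream

Assume $K=\log(k/c)\ge1024$, and set
$$\bar m=\lfloor m\rfloor+1,\qquad b=6\bar m/K,\qquad\bar b=2b+1.$$
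Then $\sum_{j\ge0}e^{-j/b}\le\sum_{j\ge0}e^{-j/(2b)}\le\bar b$.

Draw $X_1,\dots,X_k$ independently from $\pi(x)\propto e^{-x/b}$ on $\{0,1,2,\dots\}$. The dataset is a collection of rows in $\{0,1\}^k$ with column sums $X$. The query $q_t$ is the $t$-th column sum minus $2\bar m$. By Definition 3, the transcript law depends on the dataset only through $X$.

For $n\in\{0,1\}$, obtain $X^{(n)}$ by subtracting $1$ from each positive coordinate of $X$ that has parity $n$. Since $X-X^{(n)}\in\{0,1\}^k$, these two vectors are the column sums of neighboring datasets. Let $\xi^{(n)}_{t,i}=\|v_{t,i}\|$ for this pair, along the run on $X$.

Let $H_t$ consist of $X_1,\dots,X_{t-1}$, the transcript of the earlier steps, and $U_t$. It determines whether step $t$ occurs, and it is independent of $X_t$.

Given $H_t$, write $f_i(x,y)$ for $F_{t,i}$ when $X_t=x$ and the earlier measurements of step $t$ are $y$. Let $p_i(x,\cdot)$ be the density of the first $i$ measurements of step $t$ when $X_t=x$, with $p_0=1$. Define
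$$\ell_{t,i}=\max_{0\le x\le X_t}\log\frac{p_i(X_t,Y_{t,\le i})}{p_i(x,Y_{t,\le i})},$$
$$d_{t,i,j}=\|f_i(X_t-j,Y_{t,<i})-f_i(X_t-j-1,Y_{t,<i})\|\qquad(0\le j<X_t).$$
Set $d_{t,i,j}=0$ for $j\ge X_t$, and let $\Lambda_{t,i}=\sum_jd_{t,i,j}$. Note that $\ell_{t,0}=0$.

## B.2 Three lemmas

**Lemma 9** (Accuracy needs large likelihood ratios). The expected number of queries answered $\top$ with $\ell_{t,r}>K/12$ is at least $c/2$.

*Proof.* The number of indices with $X_t\ge3\bar m$ is binomial with mean $ke^{-K/2}\ge100c$. By Chebyshev's inequality it is at least $c$ with probability at least $0.9$. In that case an error-free run gives $c$ positive answers, all with $X_t\ge\bar m$. So the expected number of positives with $X_t\ge\bar m$ is at least $0.65c$.

Suppose $x\ge\bar m$ and $\ell_{t,r}\le K/12$ at $(x,y)$. Since $\bar m/b=K/6$,
$$\pi(x)p_r(x,y)\le e^{-K/12}\pi(x-\bar m)p_r(x-\bar m,y).$$
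The answer depends only on $H_t$ and $y$. Integrate over the $y$ that give $\top$, sum over $x$, average over $H_t$, and sum over $t$. The expected number of positives with $X_t\ge\bar m$ and $\ell_{t,r}\le K/12$ is at most $e^{-K/12}c\le0.1c$. Subtracting proves the lemma. ∎

**Lemma 10** (Privacy controls the increments). Let $G:[0,\infty)\to[0,\infty)$ be nondecreasing with $G(0)=0$. Let $\Gamma_t$ be events determined by $H_t$. For all $i$, $j\ge0$ and $B\ge0$,
$$\mathbb E\sum_t\mathbf 1\{\Gamma_t,\ \ell_{t,i-1}\le B\}\,G(d_{t,i,j})\le e^{B-j/b}\sum_{n=0}^1\mathbb E\sum_t\mathbf 1\{\Gamma_t\}\,G(2\xi^{(n)}_{t,i}).$$

*Proof.* Condition on $H_t$. Put $\omega(x,y)=\pi(x)p_{i-1}(x,y)$ and
$$\mathcal E=\sum_{x\ge1}\int\min\{\omega(x,y),\omega(x-1,y)\}\,G(\|f_i(x,y)-f_i(x-1,y)\|)\,dy.$$
If $\ell_{t,i-1}\le B$ at $(x,y)$ and $j<x$, then
$$\omega(x,y)\le e^{B-j/b}\min\{\omega(x-j,y),\omega(x-j-1,y)\}.$$
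Hence the conditional expectation of $\mathbf 1\{\ell_{t,i-1}\le B\}G(d_{t,i,j})$ is at most $e^{B-j/b}\mathcal E$.

Now fix $y$ and an $x\ge1$ of parity $n$. Both $X_t=x$ and $X_t=x-1$ give $X_t^{(n)}=x-1$, and $H_t$ fixes the earlier coordinates of $X^{(n)}$. So in the two cases $\xi^{(n)}_{t,i}$ is the distance from $f_i(x,y)$, respectively $f_i(x-1,y)$, to one common vector. At least one of these distances is at least $\frac12\|f_i(x,y)-f_i(x-1,y)\|$.

The pairs $\{x-1,x\}$ with $x$ of parity $n$ are disjoint. Therefore
$$\mathcal E\le\sum_{n=0}^1\mathbb E\big[G(2\xi^{(n)}_{t,i})\mid H_t\big].$$
Multiply by $\mathbf 1\{\Gamma_t\}$, average over $H_t$, and sum over $t$. ∎

**Lemma 11** (One measurement). For $z>0$,
$$\Pr[\ell_{t,i}-\ell_{t,i-1}>z\mid H_t,X_t,Y_{t,<i}]\le\mathbf 1\{\Lambda_{t,i}^2>z\}+\frac{23\Lambda_{t,i}^2}{z^2}e^{-z/32}.$$
For $z\ge23$ the right side is at most $2\Lambda_{t,i}^2/z$.

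*Proof.* Write $\Lambda=\Lambda_{t,i}$. We may assume $0<\Lambda^2\le z$. Let $\Delta_j$ be the vector whose norm defines $d_{t,i,j}$, and let $W=\sum_j|\langle\Delta_j,Z_{t,i}\rangle|$.

Each log-likelihood ratio in the definition of $\ell$ increases by $\langle v,Z_{t,i}\rangle+\|v\|^2/2$, where $v$ is a partial sum of the $\Delta_j$. This is at most $W+\Lambda^2/2$, so the event requires $W>z/2$.

The ratio $W/\Lambda$ is a convex combination of absolute values of standard normals. Jensen's inequality gives $\mathbb Ee^{W^2/(4\Lambda^2)}\le\sqrt2$. Thus $\Pr[W>z/2]\le\sqrt2e^{-a}$, where $a=z^2/(16\Lambda^2)\ge z/16$. Now use $e^{-a}\le e^{-a/2}/a$. ∎

Under $\mu^2/2$-KL privacy, (1) gives $\mathbb E\sum_t(\xi_{t,i}^{(n)})^2\le\mu^2$. Apply Lemma 10 with $G(d)=d^2$, and then Minkowski's inequality over $j$. For every integer $J\ge0$,
$$\mathbb E\sum_t\mathbf 1\{\ell_{t,i-1}\le B\}\Big(\sum_{j\ge J}d_{t,i,j}\Big)^2\le8\mu^2\bar b^2e^{B-J/b}.\tag{2}$$

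## B.3 Proof of Theorem 4

**The claim (a).** Combine Lemma 9, Lemma 11 with $z=K/12$, and (2) with $B=J=0$:
$$\frac c2\le\frac{24}K\cdot8\mu^2\bar b^2.$$
So $\bar b\ge\sqrt{cK}/(20\mu)$. For large $K_0$ this is at least $3$, and then $b\ge\bar b/3\ge1$. Consequently $m\ge\bar m/2=bK/12\ge\bar bK/36$, which proves (a).

**The claim (b).** Fix $X$ and $n$, and write $\xi_t=\xi^{(n)}_{t,1}$. Let $R_t$ be the likelihood ratio $dQ/dP$ of the first $t$ steps, held constant after the mechanism halts. Let $\tau_n$ be the first $t$ with $|\log R_t|>2$.

The event $S=\{\tau_n\le k,\ R_{\tau_n}<e^{-2}\}$ has $Q(S)\le e^{-2}P(S)$. Privacy then gives $P(S)\le\delta/(1-e^{-1})$. Likewise $S'=\{\tau_n\le k,\ R_{\tau_n}>e^2\}$ satisfies $e^2P(S')\le Q(S')\le eP(S')+\delta$. Together these give $P(\tau_n\le k)\le2\delta$.

The increment of $\log R_t$ is conditionally $\mathcal N(-\xi_t^2/2,\xi_t^2)$. If $t\le\tau_n$ and $\xi_t>3$, then $\tau_n=t$ with conditional probability at least $1/2$. Hence
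$$\mathbb E\sum_{t\le\tau_n}\mathbf 1\{\xi_t>3\}\le4\delta.\tag{3}$$

Next let $p,q$ be densities of $P,Q$. Where $p>q$, put $\tilde p=\min\{p,e^\epsilon q\}$. There,
$$(\sqrt p-\sqrt q)^2\le2(p-\tilde p)+2\epsilon^2q,$$
and $p-\tilde p$ integrates to at most $\delta$. The region $q>p$ is symmetric. Therefore
$$1-\mathbb E\sqrt{R_k}=\tfrac12\int(\sqrt p-\sqrt q)^2\le2\delta+2\epsilon^2\le4\epsilon^2.$$
By telescoping, the left side equals $\mathbb E\sum_t\sqrt{R_{t-1}}(1-e^{-\xi_t^2/8})$. We have $\sqrt{R_{t-1}}\ge1/e$ for $t\le\tau_n$, and $1-e^{-x^2/8}\ge\min\{x,3\}^2/14$ for $x\ge0$. So
$$\mathbb E\sum_{t\le\tau_n}\min\{\xi_t,3\}^2\le160\epsilon^2.\tag{4}$$

Now average over $X$. The event $\Gamma_t=\{t\le\min(\tau_0,\tau_1)\}$ is determined by $H_t$. Split the positives counted in Lemma 9 into three groups.

- Those outside $\Gamma_t$ have expected number at most $4\delta c$.
- Those in $\Gamma_t$ with some $d_{t,1,j}>6$ have expected number at most $8\delta\bar b$. This follows from (3) and Lemma 10 with $G(d)=\mathbf 1\{d>6\}$.
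- For the rest, $\Lambda_{t,1}=\sum_j\min\{d_{t,1,j},6\}$. Use (4), Lemma 10 with $G(d)=\min\{d,6\}^2$, Minkowski's inequality and Lemma 11. Their expected number is at most $(24/K)\cdot1280\epsilon^2\bar b^2$.

If $\bar b<\sqrt{cK}/(400\epsilon)$, the three bounds sum to less than $c/8+c/50+c/5<c/2$. This contradicts Lemma 9. So $\bar b\ge\sqrt{cK}/(400\epsilon)$, and we conclude as in (a). ∎

## B.4 Lower bounds in Theorem 6 and Corollary 7

All three notions imply KL privacy, so (2) holds with a constant $\mu$. Let $\psi(B)$ be $B^2$ for zCDP, $B^3$ for RDP, and $e^B$ for KL privacy. Let $C_0\ge32$ be a large constant depending only on the privacy parameters. Define
$$\zeta=C_0r\bar b^2,\qquad z_1=\zeta,\qquad z_i=\zeta\psi(B_{i-1})\ \ (i\ge2),\qquad B_i=z_1+\dots+z_i,$$
with $B_0=0$. We claim that for each $i$,
$$\mathbb E\,\#\{t:\ \ell_{t,i-1}\le B_{i-1},\ \ell_{t,i}>B_i\}\le\frac1{4r}.\tag{5}$$

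Write $B=B_{i-1}$ and $z=z_i$, so that $z\ge\max\{\zeta,32B\}$. All counts below are expectations over queries with $\ell_{t,i-1}\le B$. Apply Lemma 11. By (2), its second term contributes at most $184\mu^2/(C_0r)$. It remains to count the queries with $\Lambda_{t,i}^2>z$.

If $i=1$, or under KL privacy, (2) and Markov's inequality bound this count by $8\mu^2\bar b^2e^B/z=8\mu^2/(C_0r)$.

In the remaining cases $B\ge\zeta$. Put $J=\lceil bB\rceil\le\bar bB$ and $S=\sqrt z/(2\bar bB)$. If $\Lambda_{t,i}^2>z$, then either $\sum_{j\ge J}d_{t,i,j}>\sqrt z/2$ or some $d_{t,i,j}>S$. By (2), the first alternative has count at most $32\mu^2/(C_0r)$. By Lemma 10, the second has count at most
$$\bar be^B\sum_{n=0}^1\mathbb E\,\#\{t:2\xi^{(n)}_{t,i}>S\},\tag{6}$$
where this last count is over all steps.

- Under zCDP, $S^2=C_0r/4\ge4\mu^2$. So (6) vanishes by Lemma 8(d).
- Under RDP, $S^2=C_0rB/4$. Use Lemma 8(c), the inequality $\sum_t(e^{\kappa\|v_{t,i}\|^2}-1)\le e^{\kappa V}$, and $\bar b\le e^B$. They bound (6) by $2e^{\epsilon+2B}/(e^{\kappa C_0rB/16}-1)$.

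For large $C_0$, each of the at most three contributions is at most $1/(12r)$, uniformly in $r$. This proves (5).

Summing (5) over $i$, the expected number of queries with $\ell_{t,r}>B_r$ is at most $1/4$. Lemma 9 therefore forces $B_r>K/12$.

We have $B_1=\zeta$ and $B_i\le2\zeta\psi(B_{i-1})$. In the KL case, $B_{i-1}\ge\zeta\ge32$ also gives $2B_i\le e^{2B_{i-1}}$ for $i\ge2$. Hence
$$\frac K{12}<\begin{cases}(2\zeta)^{2^r-1}&\text{under zCDP},\\(2\zeta)^{(3^r-1)/2}&\text{under RDP},\\ \exp^{(r-1)}(2\zeta)&\text{under KL privacy},\end{cases}\tag{7}$$
where $\exp^{(r-1)}$ is the $(r-1)$-fold exponential.

For fixed $r$ and $c$, solve (7) for $\bar b$ and use $\bar m=bK/6$. This gives the lower bounds of Theorem 6.

If instead $m=O(\log k)$, then $\bar b=O(1)$ and $\zeta=O(r)$. Now (7) forces $r=\Omega(\log\log K)$ in the first two cases and $r=\Omega(\log^*K)$ in the third. These are the lower bounds of Corollary 7. ∎

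# C Proofs of the upper bounds

## C.1 Sensitivity and accuracy of Algorithm 1

**Lemma 12.** Let $s<\infty$. For a finite sequence $u$ in $[0,1]$, let $w_t$ be the $s$-th largest of $u_1,\dots,u_{t-1}$, or $0$ if $t\le s$. Put $\phi(u)_t=(u_t-2w_t)_+^2$. Then
$$\|\phi(u)-\phi(u')\|\le7\sqrt s\,\|u-u'\|_\infty.$$

*Proof.* Let $a_t=(u_t-2w_t)_+$. For each $j\ge0$, at most $s$ indices have both $a_t>0$ and $u_t\in(2^{-j-1},2^{-j}]$. Indeed, once $s$ entries have fallen in this interval, $2w_t>2^{-j}$. Hence $\|a\|^2\le s\sum_j4^{-j}=4s/3$, and the same holds for $a'$.

Order statistics are $1$-Lipschitz in the supremum norm, so $|a_t-a_t'|\le3\|u-u'\|_\infty$. Factoring the difference of squares gives
$$\|\phi(u)-\phi(u')\|\le3\|u-u'\|_\infty(\|a\|+\|a'\|)\le7\sqrt s\,\|u-u'\|_\infty.\qquad∎$$

The transcript fixes the queries, the offsets, and which queries reach each level. So when $s<\infty$, every transcript satisfies
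$$V\le49s\sum_i(A_i/g_i)^2.\tag{8}$$

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the earlier steps and on $q_t$. Let $h_t=\Pr_t[\text{answer }\top]$.

**Lemma 13.** Let $W_t\ge0$ be determined by the end of step $t$.

(a) If $\mathbb E_tW_t\le\eta h_t$ for all $t$, then $\mathbb E\sum_tW_t\le\eta c$.

(b) If $\mathbb E_t[e^{W_t}-1]\le\eta h_t$ for all $t$, with $\eta<1$, then $\mathbb Ee^{\sum_tW_t}\le(1-\eta)^{-c}$.

*Proof.* Part (a) follows from $\mathbb E\sum_th_t\le c$. For (b), let $I_t$ indicate a positive answer. Then
$$\mathbb E_t[e^{W_t}(1-\eta)^{I_t}]\le\mathbb E_t[e^{W_t}-1]+1-\eta h_t\le1.$$
The product of these factors has expectation at most $1$, and $\sum_tI_t\le c$. ∎

Put $K'=\log(8k/\beta)$ and $s_0=\lceil33(c+\log(4/\beta))\rceil$. Call the parameters *admissible* if:

1. $g_1=b\ge1$, $A_r^2\ge8K'$, and $A_i^2\le8K'$ for $i<r$.
2. $(1-\theta_i)/b\le A_{i-1}^2/16$ for $2\le i\le r$.
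3. $\sum_ie^{-A_i^2/16}\le1/2$ and $\sum_ie^{-A_i^2/8}\le\beta/(8c)$.

Define $E_{t,1}=\{x_t>\theta_1-1\}$ and, for $i\ge2$,
$$E_{t,i}=\{\text{query $t$ reaches level $i$, and }\theta_i-1<x_t\le\theta_{i-1}\}.$$

**Lemma 14.** With admissible parameters and $s\in\{s_0,\infty\}$, Algorithm 1 has margin $2bK'$ with failure probability $\beta$. When $s=\infty$,
$$\Pr_t[E_{t,1}]\le15h_t,\qquad\Pr_t[E_{t,i}]\le2e^{-A_{i-1}^2/16}h_t\quad(i\ge2).\tag{9}$$

*Proof.* First take $s=\infty$, so that every $w_{t,i}=0$. Let $p_t=\Pr_t[x_t\ge0]$. The exponential law gives $\Pr_t[x_t\ge-y]\le e^{y/b}p_t$ for $y\ge0$.

If $x_t\ge0$, every $u_{t,i}$ equals $1$. The query is then rejected with probability at most $\sum_ie^{-A_i^2/8}\le\beta/(8c)$. So $h_t\ge p_t/2$, and $\Pr_t[E_{t,1}]\le e^2p_t\le15h_t$.

For $i\ge2$, the event $E_{t,i}$ has $u_{t,i-1}=0$, so it requires $Z_{t,i-1}\ge A_{i-1}/2$. This noise is independent of $\nu_t$. Thus $\Pr_t[E_{t,i}]\le e^{(1-\theta_i)/b-A_{i-1}^2/8}p_t$, and condition 2 gives (9).

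Each of the following four events has probability at most $\beta/4$.

- *Some query with $x_t\ge0$ is rejected.* Use Lemma 13(a) with $\eta=\beta/(4c)$.
- *Some query with $x_t\le\theta_r$ is accepted.* This has probability at most $ke^{-A_r^2/8}$.
- *Some $\nu_t$ exceeds $bK'$.* This has probability at most $ke^{-K'}$.
- *More than $s_0$ queries satisfy $\bigcup_iE_{t,i}$.* By (9) and condition 3, this union has conditional probability at most $16h_t$. Apply Lemma 13(b) with $\eta=1/2$ and $W_t$ equal to $\log(33/32)$ times its indicator. Markov's inequality gives the bound $2^c(32/33)^{s_0}\le\beta/4$.

Outside these events, every $\bot$ has $q_t(D)<0$ and every $\top$ has $q_t(D)>\theta_r-bK'$. Conditions 1 and 2 give $|\theta_r|\le bK'$. This proves the margin for $s=\infty$.

Now run $s=s_0$ with the same randomness. If a query has $u_{t,i}>0$ at a level it reaches, then $E_{t,i'}$ holds for the least $i'$ with $x_t>\theta_{i'}$. So outside the fourth event, each positive $u_{t,i}$ has fewer than $s_0$ positive predecessors at its level, and $w_{t,i}=0$. When $u_{t,i}=0$, both versions measure $0$. By induction the two runs coincide. ∎

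## C.2 Proof of Theorem 5

Take $r=1$, $s=s_0$, $A_1=\sqrt{8K'}$ and $g_1=b=7\sqrt{s_0}A_1/\mu$. By (8), $V\le\mu^2$ always. Lemma 8(a) gives the privacy claim.

The parameters are admissible, except possibly for $b\ge1$. When $r=1$ the algorithm is unchanged by rescaling the query values, $b$ and $g_1$ together, so this condition is not needed for the margin. Lemma 14 gives
$$m\le2bK'=14\sqrt{8s_0}\,K'^{3/2}/\mu.$$
Finally, $s_0\le34(c+\log(4/\beta))$. ∎

## C.3 Upper bounds in Theorem 6 and Corollary 7

Let $\sigma\in(0,1]$ and $L\ge64$. Set $g_1=b=L/\sigma$, $S_1=\sigma$ and $A_1=L$. For $i\ge2$ set
$$g_i=\frac{bA_{i-1}^2}{32},\qquad A_i=S_ig_i,\qquad S_i=\begin{cases}\sigma2^{1-i}&\text{for zCDP},\\ \sigma A_{i-1}&\text{for RDP},\\ e^{A_{i-1}^2/64}&\text{for KL privacy}.\end{cases}$$

**Admissibility.** In all cases $S_i\ge\sigma2^{1-i}$. If $A_{i-1}\ge2^{i-2}L$, it follows that $A_i/A_{i-1}\ge L^2/64\ge2$. By induction, $A_i\ge2A_{i-1}$ for every $i\ge2$. Therefore
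$$\frac{1-\theta_i}b=\frac{i+\sum_{j\le i}g_j}b\le i+1+\frac{A_{i-1}^2}{24}\le\frac{A_{i-1}^2}{16},$$
which is condition 2. Also $\gamma:=\sum_ie^{-A_i^2/32}$ tends to $0$ as $L\to\infty$, uniformly in $r$. So condition 3 holds for large $L$.

**Privacy under zCDP.** Take $s=s_0$. By (8), $V\le66s_0\sigma^2$. This is at most $\mu^2$ for small $\sigma$, and Lemma 8(a) applies.

**Privacy under KL and RDP.** Take $s=\infty$. Changing the dataset moves $x_t$ by at most $1$, so $\|v_{t,i}\|\le2S_i$. At a level that is reached but where $E_{t,i}$ fails, the two datasets give the same $u_{t,i}\in\{0,1\}$. Hence
$$V_t:=\sum_i\|v_{t,i}\|^2\le4\sum_iS_i^2\mathbf 1\{E_{t,i}\}.$$

For KL privacy, (9) gives $\mathbb E_tV_t\le(60\sigma^2+8\gamma)h_t$. By Lemma 13(a) and (1), the divergence is at most $c(30\sigma^2+4\gamma)$.

For RDP, put $\lambda=\alpha-1$ and $\kappa'=2\lambda^2+\lambda$, and require $8\kappa'\sigma^2\le1/32$. The ranges of $x_t$ in non-consecutive events $E_{t,i}$ are disjoint, so at most two of these events hold at once. Hence
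$$e^{\kappa'V_t}-1\le\sum_i\mathbf 1\{E_{t,i}\}(e^{8\kappa'S_i^2}-1).$$
By (9), the conditional expectation of this is at most $\eta h_t$, where $\eta=15(e^{8\kappa'\sigma^2}-1)+2\gamma$. For $\eta<1$, Lemmas 13(b) and 8(b) give
$$\mathbb D_\alpha(P\|Q)\le\frac c{2\lambda}\log\frac1{1-\eta}.$$

In each of the three cases we can therefore fix a small $\sigma$ and then a large $L_0$, both independent of $k$ and $r$. Privacy and conditions 2 and 3 then hold for all $L\ge L_0$.

**Fixed $r$.** The height $A_r$ is continuous, increasing and unbounded in $L$. For large $k$, choose $L\ge L_0$ with $A_r^2=8K'$. Condition 1 holds, and Lemma 14 gives margin $O(L\log k)$. It remains to estimate $L$.

- For zCDP, $A_i=2^{1-i}LA_{i-1}^2/32$. So $A_r\asymp L^{2^r-1}$ and $L\asymp(\log k)^{1/(2^{r+1}-2)}$.
- For RDP, $A_i=LA_{i-1}^3/32$. So $A_r\asymp L^{(3^r-1)/2}$ and $L\asymp(\log k)^{1/(3^r-1)}$.
- For KL privacy, $g_i^2\ge32$ gives $A_i^2/32\ge\exp(A_{i-1}^2/32)$. So $L^2\le32\log^{(r-1)}(K'/4)=O(\log^{(r)}k)$.

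This completes the proof of Theorem 6.

**Growing $r$.** Take $L=L_0$, and let $r$ be the first index with $A_r^2\ge8K'$. The parameters are admissible and the margin is $O(\log k)$.

For KL privacy, the exponential recursion above gives $r=O(\log^*k)$. For zCDP,
$$A_i/2^i=(L/64)(A_{i-1}/2^{i-1})^2\ge(A_{i-1}/2^{i-1})^2,$$
so $r=O(\log\log\log k)$. The same mechanism with $\mu^2=2\epsilon/\alpha$ is $(\alpha,\epsilon)$-RDP. This completes the proof of Corollary 7. ∎

## C.4 An example with large $\delta$

Keep the public offsets, with $b=6c/\delta$ for $\delta\in(0,1)$. Publish the single measurement $A\,\mathbf 1\{x_t\ge0\}+\mathcal N(0,1)$, where $A=\sqrt{8K'}$. Answer $\top$ if it is at least $A/2$. As in Lemma 14, $h_t\ge p_t/2$, and union bounds on the noise and the offsets give margin $bK'$.

Runs on neighboring datasets with the same randomness agree until some $x_t$ lies in $[-1,1)$. This event has conditional probability at most $(e^{1/b}-e^{-1/b})p_t\le6h_t/b$. By Lemma 13(a), the runs differ with probability at most $6c/b=\delta$. The mechanism is thus $(0,\delta)$-DP, with margin $6cK'/\delta$.
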